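\documentclass[times,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\begin{frontmatter}
\title{Optimal choice of the shrinkage target for a high-dimensional mean vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the cost of choosing a shrinkage target from the data when a normal mean is estimated under Mahalanobis loss, the covariance matrix is arbitrary and unknown, and $p/n\to c\in(0,1)$. The candidate targets may form any set $T$. The cost is governed by one number $d(T)$, defined through the problem with known covariance. A bona fide estimator can dominate the sample mean and retain, at every parameter value, a fraction $1-o(1)$ of the gain of the James--Stein estimator with the best target in $T$ if and only if $d(T)=o(n)$. In that case the minimax risk over $T$ is $\{1+o(1)\}d(T)/(n-p)$. Thus an unknown covariance matrix costs asymptotically exactly $p$ observations, whatever the set. For a list of $M$ targets we give an explicit estimator with a finite-sample guarantee. If $M\to\infty$ and $\log M=o(n)$, the smallest fraction of the gain that must be given up for the worst list is $\{2+o(1)\}n\log M/\{p(n-p)\}$. For $k$-sparse means the minimax risk is $\{2+o(1)\}k\log(p/k)/(n-p)$.
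\end{abstract}
\end{frontmatter}

\section{Introduction}

In finance and genomics the number $p$ of variables is often comparable with the sample size $n$. The sample mean then has a Mahalanobis risk $p/n$ which does not vanish. James and Stein \cite{js} showed that shrinkage towards a fixed target reduces this risk, also when the covariance matrix is unknown. High-dimensional versions were developed by Ch\'etelat and Wells \cite{cw} and Wang et al.\ \cite{wang}. Bodnar, Okhrin and Parolya \cite{bop} found the optimal linear shrinkage intensities for a given target when $p/n\to c$, and estimated them consistently for $c<1$.

The gain from shrinkage disappears when the target is far from the true mean. The choice of the target is singled out as an important issue in \cite[Section 3.1]{bop}, where it is left to prior knowledge. In practice one has many candidates, such as the predictions of competing models, all sparse vectors, or all vectors with few distinct entries. One would like to know which families can be searched, and at what cost.

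For a known covariance matrix, George \cite{george} constructed minimax estimators which shrink towards several targets; see \cite{bsg} for a recent development. Oracle inequalities for mixtures of estimators were proved in \cite{lb,ds}, and in \cite{giraud} for an unknown scalar variance. Shrinkage towards convex sets was studied in \cite{bock,kt}, and multi-target methods under Euclidean loss in \cite{bartz,bfm}. These results do not cover the present problem, in which the unknown covariance matrix defines both the noise and the loss and cannot be estimated consistently.

This paper answers the question for arbitrary sets of targets. We characterize the sets which can be searched at no asymptotic cost, and we do so with estimators that dominate the sample mean in finite samples. For every such set we find the minimax risk with its exact constant. No condition is placed on the covariance matrix. In contrast to \cite{bop}, the observations are assumed to be normal throughout.

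Finite lists of targets are treated in Section~\ref{sec:2} and arbitrary sets in Section~\ref{sec:3}. Section~\ref{sec:4} compares the results and methods with earlier ones, and Section~\ref{sec:5} concludes. All proofs are given in the Appendix.

\section{Multiple shrinkage estimator for the mean vector}\label{sec:2}

The following assumptions are used.
\begin{description}
\item[(A1)] The observations $y_1,\ldots,y_n$ are independent $\N_p(\mu,\Sigma)$, where $\Sigma$ is an arbitrary unknown positive definite matrix.
\item[(A2)] $p\ge3$ and $n\ge p+2$.
\end{description}
Let $\bar y$ be the sample mean and $S=\sum_i(y_i-\bar y)(y_i-\bar y)^\top$. The risk of an estimator and its gain over $\bar y$ are
\[
R(\hat\mu)=\E(\hat\mu-\mu)^\top\Sigma^{-1}(\hat\mu-\mu),\qquad G(\hat\mu)=p/n-R(\hat\mu).
\]
Both are functions of $(\mu,\Sigma)$.

Let the targets be affine subspaces $L_1,\ldots,L_M$ of a common dimension $k\le p-3$. Points correspond to $k=0$. Denote by $F_j$ the minimum of $n(\bar y-z)^\top S^{-1}(\bar y-z)$ over $z\in L_j$, and by $\tilde\mu_j$ the minimizer. Put
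\[
q=p-k-2,\qquad a=\frac{q}{n-p+2k+2},\qquad \nu=\frac{q}{1+a}.
\]
For fixed $k$ and $p/n\to c\in(0,1)$ we have $\nu\sim p(n-p)/n$. The James--Stein estimator with target $L_j$ is
\begin{equation}\label{js}
\hat\mu_j=\bar y-\frac{a}{F_j}(\bar y-\tilde\mu_j).
\end{equation}
If $L_j$ is the line spanned by a vector $\mu_0$, this is the bona fide estimator of \cite{bop}, with $p/(n-p)$ replaced by $(p-3)/(n-p+4)$.

\begin{theorem}\label{th1}
Assume (A1)--(A2), and let $\pi_1,\ldots,\pi_M$ be positive numbers with sum $1$. Define
\[
\hat\mu_{MS}=\frac{\sum_j\pi_jF_j^{-\nu/4}\hat\mu_j}{\sum_j\pi_jF_j^{-\nu/4}}.
\]
Then, for all $(\mu,\Sigma)$,
\[
G(\hat\mu_{MS})\ge\max_j\ \pi_j^{4/(\nu+4)}\,G(\hat\mu_j)>0.
\]
\end{theorem}

For example, take $p=400$, $n=800$ and $100$ equally weighted lines. Then $\hat\mu_{MS}$ retains at least $91\%$ of the gain of the best line, whatever $\mu$ and $\Sigma$ are.

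With equal weights, the fraction given up in Theorem~\ref{th1} is about $4\log M/\nu$. It can be halved. Take point targets $\mu_1,\ldots,\mu_M$, and let $e_j$ be the unit vector in the direction of $S^{-1/2}(\bar y-\mu_j)$. For $\eta\in(0,1/10)$ set
\[
t_0=\eta\nu,\qquad t_1=(1-2\eta)\nu,\qquad b(t)=(t-t_0)(t_1-t)/\nu.
\]
Draw $t$ uniformly from $[t_0,t_1]$ and, independently, $\zeta\sim\N_p(0,I)$. Form the probability weights
\begin{equation}\label{w2}
\rho_j\propto F_j^{-t/2}\exp\{\sqrt{b(t)}\,\zeta^\top e_j\},
\end{equation}
and let $\hat\mu_{OMS}$ be the average of $\sum_j\rho_j\hat\mu_j$ over $(t,\zeta)$.

\begin{theorem}\label{th2}
Assume (A1)--(A2). For every $\varepsilon>0$ there are $\eta,\delta>0$, depending only on $\varepsilon$, such that for $2\le M\le e^{\delta\nu}$ and all $(\mu,\Sigma)$,
\[
G(\hat\mu_{OMS})\ge\Big\{1-(2+\varepsilon)\frac{\log M}{\nu}\Big\}\max_jG(\hat\mu_j).
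\]
\end{theorem}

Corollary~\ref{cor} below shows that the constant $2$ is the best possible over all estimators.

\section{Bona fide estimator for an arbitrary set of targets}\label{sec:3}

From now on the targets are points, and $q,a,\nu$ are taken with $k=0$. Let $T\subset\R^p$ be any set with at least two elements. For $\mu_0\in T$, write $\hat\mu_{\mu_0}$ for the estimator \eqref{js} with target $\mu_0$. Let $g_n(T)$ be the supremum of all $g\ge0$ for which some estimator satisfies
\[
G(\hat\mu)\ge g\sup_{\mu_0\in T}G(\hat\mu_{\mu_0})\quad\text{for all }\mu\in\R^p\text{ and all }\Sigma.
\]
Thus $1-g_n(T)$ is the price of not knowing the best target. The true mean need not belong to $T$.

We measure the size of $T$ by
\begin{equation}\label{d}
d(T)=\sup_{A\ \mathrm{invertible}}\ \inf_{\hat\theta}\ \sup_{\theta\in AT}\E|\hat\theta(\theta+Z)-\theta|^2,\qquad Z\sim\N_p(0,I).
\end{equation}
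Equivalently, $d(T)/n$ is the minimax risk over $T$ when $\Sigma$ is known and least favorable. One has $d_0\le d(T)\le p$, where the absolute constant $d_0>0$ is the value for two points. For an affine subspace, $d(T)$ is its dimension.

For finite $T$ we use the following estimator. Let $F=\min_jF_j$ and $m=100p$. Given the data, draw an $m\times p$ matrix $A$ with independent $\N_p(0,S^{-1})$ rows, and independently $z\sim\N_m(0,I)$. Select the target $\mu_0\in T$ which minimizes
\begin{equation}\label{sel}
|\sqrt n\,A(\bar y-\mu_0)+\sqrt F\,z|,
\end{equation}
and average $\hat\mu_{\mu_0}$ over $(A,z)$. This estimator gives the upper bound of the next theorem. Infinite sets are handled by a limiting argument.

\begin{theorem}\label{th3}
Assume (A1)--(A2) and put $\kappa_n=2n/(n-p+2)$. There is an absolute constant $C$ such that, for every $T$,
\[
\frac{d(T)-\kappa_n}{p-\kappa_n}\ \le\ 1-g_n(T)\ \le\ \frac{Cp\,d(T)}{\nu^2}.
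\]
In particular, if $p/n\to c\in(0,1)$ and $T=T_n$, then $g_n(T)\to1$ if and only if $d(T)=o(n)$.
\end{theorem}

When the true mean is one of the candidates, the constant can be found for every set. Let
\[
\mathcal R_n(T)=\inf_{\hat\mu}\ \sup_{\mu\in T,\ \Sigma}R(\hat\mu).
\]
Clearly $\mathcal R_n(T)\ge d(T)/n$, so uniformly consistent estimation requires $d(T)=o(n)$.

\begin{theorem}\label{th4}
Assume (A1).
\begin{enumerate}
\item[(a)] If $p/n\to c\in[0,1)$ and $T=T_n$ is any sequence of sets with $d(T)=o(n)$, then
\[
\mathcal R_n(T)=\{1+o(1)\}\,\frac{d(T)}{n-p}.
\]
\item[(b)] If $p>n$, then $\mathcal R_n(T)\ge(p-n)/n$ for every $T$ with at least two points.
\end{enumerate}
\end{theorem}

By part (a), $n$ observations with unknown covariance are worth $n-p$ observations with known covariance, for every set over which consistent estimation is possible. Some condition on $d(T)$ is needed, since the sample mean has risk $p/n$ on $T=\R^p$. The upper bound is attained by an average of posterior means which treat $\bar y$ as having covariance close to $S/(n-p)^2$. This exceeds the usual plug-in matrix by the factor $(1-c)^{-2}$. By part (b), when $c>1$ the mean cannot be estimated consistently even if it is known to be one of two given vectors.

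\subsection{Choice of $T$}

If $T$ is a union of $M$ affine subspaces of dimension at most $k$, then
\begin{equation}\label{union}
d(T)\le\frac{2\log M+k\log(1/\eta)}{1-\eta}\qquad\text{for every }\eta\in(0,1).
\end{equation}
Hence $e^{o(n)}$ linear models of dimension $o(n)$ can be searched at no asymptotic cost. On the other hand, the vertices of a $k$-dimensional cube have $d(T)\ge kd_0$, so some lists of exponential length cannot. Two cases with exact constants follow.

\begin{corollary}\label{cor}
Assume (A1) and $p/n\to c\in(0,1)$.
\begin{enumerate}
\item[(a)] If $T$ is the set of vectors with at most $k$ nonzero entries and $1\le k=o(p)$, then
\[
\mathcal R_n(T)=\{2+o(1)\}\frac{k\log(p/k)}{n-p}.
\]
\item[(b)] If $M\to\infty$ and $\log M=o(n)$, then
\[
\sup_{|T|\le M}\{1-g_n(T)\}=\{2+o(1)\}\frac{n\log M}{p(n-p)}.
\]
\end{enumerate}
\end{corollary}

\section{Benchmark methods}\label{sec:4}

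The closest predecessors of Theorem~\ref{th1} are \cite{george,lb}. For known covariance, the harmonic form of George's estimator uses weights proportional to $\pi_jF_j^{-(p-2)/2}$. Leung and Barron \cite{lb} observed that halving the Bayesian exponent cancels the variance term in the unbiased risk estimate of a mixture. Theorem~\ref{th1} uses both ideas. With unknown covariance the exponent is reduced by the further factor $1/(1+a)\approx1-p/n$.

The average over $t$ in Theorem~\ref{th2} is a version of the progressive mixtures of Catoni and Yang \cite{catoni,yang}. It rests on the calculation behind the information--estimation identity of Guo, Shamai and Verd\'u \cite{gsv}. Averaging a randomly perturbed selection rule, as in \eqref{sel}, is the idea of bagging \cite{breiman}. The link between minimax risk and local entropy goes back to Le Cam; see \cite{lecam}.

For a linear subspace, the factor $n/(n-p)$ is the classical inflation of the risk of generalized least squares with an estimated covariance matrix; see Rao \cite{rao} and Reed, Mallett and Brennan \cite{rmb}. Theorem~\ref{th4} shows that it is both sufficient and unavoidable for nonlinear sets. The constant $2k\log(p/k)$ for sparse means in white noise is due to Donoho et al.\ \cite{djhs}.

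\section{Summary}\label{sec:5}

For $p/n\to c\in(0,1)$, a shrinkage target can be chosen from a set $T$ at no asymptotic cost exactly when $d(T)=o(n)$, and this is compatible with finite-sample domination of the sample mean. Over all such sets, an unknown covariance matrix costs $p$ observations. The exact price when $d(T)$ is proportional to $n$, the boundary $c=1$, and non-normal observations are not settled here. For large sets $T$ the estimators are not claimed to be computationally efficient.

\section*{Appendix}

Constants $C$ may change from line to line and depend only on their subscripts. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random vector, $\var$ is the trace of its covariance matrix.

We use three standard facts about our convex and coercive losses; see \cite[Chapter 2]{lecam}. Averaging out a randomization does not increase the risk. The minimax risk is the supremum of the Bayes risks over finitely supported priors. A family of upper bounds on the risk, each at one parameter value, can be met by a single estimator if every finite subfamily can.

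\medskip
Theorems~\ref{th1}--\ref{th3} are derived from one risk identity. Put $x=\sqrt n\,\bar y$, $u_j=\sqrt n(\bar y-\tilde\mu_j)$ and $v_j=u_j/F_j$. The three estimators have the form $\sqrt n\,\hat\mu=x-a\bar v$ with $\bar v=\langle v\rangle$. Here $\langle\cdot\rangle$ is the average over a random index which selects one of finitely many targets. The index has a density proportional to $e^{\ell(x,S)}$ with respect to a fixed measure. For Theorem~\ref{th2} we analyze the randomized estimator, and all expressions are averaged over $(t,\zeta)$.

Let $\nabla$ be the gradient in $x$. Let $D$ be the symmetric matrix gradient in $S$, so that the derivative of $f$ in a symmetric direction $E$ is $\tr(E\,Df)$.

\begin{lemma}\label{lem1}
For each of the three estimators, $nG(\hat\mu)=\E\hat G$, where $\hat G$ is invariant under linear changes of coordinates. In coordinates in which $S=I$, and with $V=\langle|v-\bar v|^2\rangle$,
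\begin{equation}\label{sure}
\hat G=aq\{\langle|v|^2\rangle+V\}+\big\langle\{2a\nabla\ell-4a^2(D\ell)\bar v\}^\top(v-\bar v)\big\rangle.
\end{equation}
In particular, $nG(\hat\mu_j)=aq\E F_j^{-1}$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem1}.}
Let $\gamma=a\bar v$ and $(D\cdot\gamma)_i=\sum_lD_{il}\gamma_l$. The identities of Stein \cite{stein} and Haff \cite{haff} give
\begin{equation}\label{sh}
nG(\hat\mu)=\E\{2\operatorname{div}\gamma-(n-p-2)\gamma^\top S^{-1}\gamma-4\gamma^\top(D\cdot\gamma)\}.
\end{equation}
To justify their use, write $S=YY^\top$ with a Gaussian $p\times(n-1)$ matrix $Y$. The identities are Gaussian integrations by parts for the fields $\gamma$ in $x$ and $\gamma\gamma^\top S^{-1}Y$ in $Y$. These fields are locally Lipschitz outside sets of codimension at least two. Their derivatives are bounded by a multiple of $(\|S\|\|S^{-1}\|)^{1/2}\sum_jF_j^{-1}$, which is integrable because $n\ge p+2$ and $k\le p-3$.

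Under a linear change of coordinates of data and targets, the conditional law of $\gamma$ is transformed by the same map. The integrand of \eqref{sh} is therefore invariant, and we evaluate it at $S=I$.

Let $\Pi_j$ be the orthogonal projection onto the direction space of $L_j$, and let $e_j=v_j/|v_j|$. Then $F_j=|u_j|^2$ and
\begin{equation}\label{der}
\nabla\log F_j=2v_j,\qquad D\log F_j=-e_je_j^\top,\qquad\operatorname{div}v_j=q|v_j|^2.
\end{equation}
The derivative of $u_j$ in the direction $E$ is $\Pi_jEu_j$. That of $v_j$ is thus $\Pi_jEv_j+(e_j^\top Ee_j)v_j$, which gives $D\cdot v_j=(1+k/2)v_j$. Hence
\[
\operatorname{div}\bar v=q\langle|v|^2\rangle+\langle(\nabla\ell)^\top(v-\bar v)\rangle,\qquad
D\cdot\bar v=(1+k/2)\bar v+\langle(D\ell)(v-\bar v)\rangle.
\]
Insert these in \eqref{sh}, and use $a^2(n-p+2k+2)=aq$ and $|\bar v|^2=\langle|v|^2\rangle-V$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th1}.}
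Take $\ell_j=\log\pi_j-(t/2)\log F_j$ with $t\ge0$. By \eqref{der}, $\nabla\ell_j=-tv_j$ and $D\ell_j=te_je_j^\top/2$. The distance from $\bar v$ to the line spanned by $v_j$ is at most $|\bar v-v_j|$. Consequently,
\[
\langle\bar v^\top ee^\top(v-\bar v)\rangle=\langle|\bar v|^2-(\bar v^\top e)^2\rangle\le V.
\]
So the last term of \eqref{sure} is at least $-2a(1+a)tV$, and
\begin{equation}\label{main}
\hat G\ge aq\{\langle|v|^2\rangle+(1-2t/\nu)V\}.
\end{equation}
The estimator $\hat\mu_{MS}$ has $t=\nu/2$. By Jensen's inequality,
\[
\langle|v|^2\rangle=\frac{\sum_i\pi_i|v_i|^{t+2}}{\sum_i\pi_i|v_i|^t}\ge\Big(\sum_i\pi_i|v_i|^{t+2}\Big)^{2/(t+2)}\ge\pi_j^{4/(\nu+4)}F_j^{-1}
\]
for every $j$. Take expectations and apply Lemma~\ref{lem1}. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th2}.}
Fix the data with $S=I$. Put $\xi_j=\zeta^\top e_j$ and $U=\langle|e-\langle e\rangle|^2\rangle$. Let $\Lambda$ be the largest length of the projection of $\zeta$ onto the span of two of the vectors $v_j$. Then $\Pr(\Lambda>y)\le M^2e^{-y^2/2}$. Below, $i,j,l$ are independent indices under $\langle\cdot\rangle$.

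The term $\sqrt b\,\xi_j$ in $\ell_j$ contributes to \eqref{sure} through
\[
\nabla\xi_j=|v_j|(\zeta-\xi_je_j),\qquad
D\xi_j=-\tfrac14(\zeta e_j^\top+e_j\zeta^\top)+\tfrac12\xi_je_je_j^\top.
\]
The map $v\mapsto|v|\zeta-(\zeta^\top v)v/|v|$ is $C|\zeta|$-Lipschitz. Projecting $\zeta$ onto the span of $v_i$ and $v_j$, we obtain
\[
|\langle(\nabla\xi)^\top(v-\bar v)\rangle|=\tfrac12|\langle(\nabla\xi_i-\nabla\xi_j)^\top(v_i-v_j)\rangle|\le C\Lambda V.
\]
Similarly,
\[
|\langle\bar v^\top(D\xi)(v-\bar v)\rangle|=\tfrac12|\langle v_l^\top(D\xi_i-D\xi_j)(v_i-v_j)\rangle|\le C\Lambda\langle|v|\rangle\sqrt{UV}\le C\Lambda V.
\]
The last step uses $\langle|v|\rangle e=v-(|v|-\langle|v|\rangle)e$, which gives $\langle|v|\rangle\sqrt U\le2\sqrt V$. Since $b\le\nu/4$ and $b'=1-\eta-2t/\nu$, the argument for \eqref{main} now yields
\begin{equation}\label{main2}
\hat G\ge aq\E_{t,\zeta}\{\langle|v|^2\rangle+\lambda V\},\qquad\lambda=b'(t)+\eta-C\Lambda/\sqrt\nu.
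\end{equation}

The right side is homogeneous of degree two in the $v_j$, so we normalize $\max_j|v_j|=1$. Put $s_j=1-|v_j|$. Choose $\kappa\le\eta^2/8$ with $C\kappa\le\eta/2$, and consider the event $\Lambda\le\kappa\sqrt\nu$. On it, $b'+\eta/2\le\lambda$ and $|\lambda|\le1$. Moreover, $\rho_j\le\exp(-\eta\nu s_j+\kappa\nu)$. Thus the indices with $s_j>2\kappa/\eta$ have total weight at most $Me^{-\kappa\nu}$, and every pair of the other indices satisfies $\lambda|v_i||v_j|\ge b'$. We also have
\[
V=\tfrac12\langle|v_i||v_j||e_i-e_j|^2\rangle+\langle s^2\rangle-\langle s\rangle^2,\qquad
|v_j|^2-s_j^2=1-2s_j\ge1+2\log|v_j|.
\]
It follows that, on this event,
\[
\langle|v|^2\rangle+\lambda V\ge1+2\langle\log|v|\rangle+b'U-CMe^{-\kappa\nu}.
\]
Off the event the same inequality holds with error $C(1+\Lambda/\sqrt\nu)$, because $U,V\le1$. The expected error is at most $CM^2e^{-\kappa^2\nu/2}$.

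Let $\Phi(t)=\E_\zeta\log\sum_j|v_j|^t\exp\{\sqrt{b(t)}\xi_j\}$. Gaussian integration by parts gives
\[
2\Phi'(t)=\E_\zeta\{2\langle\log|v|\rangle+b'(t)U\}.
\]
Since $b(t_0)=b(t_1)=0$, we have $\Phi(t_0)\le\log M$ and $\Phi(t_1)\ge0$. Averaging over $t$ and undoing the normalization, we get
\[
\hat G\ge aq\max_jF_j^{-1}\Big\{1-\frac{2\log M}{(1-3\eta)\nu}-CM^2e^{-\kappa^2\nu/2}\Big\}.
\]
Choose first $\eta$ and then $\delta$ small. As $\nu\ge(\log M)/\delta$, the expression in braces is at least $1-(2+\varepsilon)\log M/\nu$, which is positive. Taking expectations proves the theorem. \hfill$\Box$

\bigskip
The remaining theorems require two lemmas on the geometry of $T$. Write $d=d(T)$. We say that a finite set has property (P) if its intersection with any ball of radius $2s$ can be covered by $e^{Cd}$ balls of radius $s$. By iteration, an $s$-separated subset lying in a ball of radius $r$ then has at most $(2+r/s)^{Cd}$ points.

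\begin{lemma}\label{lem2}
Every affine image of a finite subset of $T$ has property (P). If such an image does not contain $0$, then its image under $u\mapsto u/|u|^2$ also has property (P).
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem2}.}
Take $N$ points of the image which are $s$-separated and lie in a ball of radius $2s$. After a small perturbation the affine map is invertible, and the points are $s/2$-separated in a ball of radius $3s$. Rescale so that $s^2=64d$. By \eqref{d}, some estimator has risk at most $2d$ on these points. By Markov's inequality, the point nearest to this estimator is the true one with probability at least $1/2$. Under the uniform prior the mutual information is at most $(3s)^2/2$. Fano's inequality gives $\log N\le576d+2\log2\le Cd$, and (P) follows.

For $v=u/|u|^2$ one has $|v-v'|=|u-u'||v||v'|$. Consider the points $v$ in a ball of radius $2s$. Those with $|v|\le s$ lie in one ball of radius $s$. The norms of the others differ by a factor of at most $5$, so on them the inversion is a similarity up to distortion $25$. This proves the second claim. \hfill$\Box$

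\begin{lemma}\label{lem3}
Let $T_0$ have property (P). Let $(X_\theta)_{\theta\in T_0}$ be a centered process such that
\[
\Pr\{|X_\theta-X_{\theta'}|>(\sqrt y+y/\sqrt d)|\theta-\theta'|\}\le2e^{-y},\qquad y>0.
\]
\begin{enumerate}
\item[(a)] For $\theta\in T_0$, $s>0$ and $j\ge1$, the variable
\[
\Xi=\max_{\theta'\in T_0}\frac{|X_{\theta'}-X_\theta|}{s\sqrt d\,(1+|\theta'-\theta|/s)^{3/2}}
\]
satisfies $\E\Xi^j\le C_j$.
\item[(b)] Every random element $\hat\theta$ of $T_0$, possibly depending on the process, satisfies $|\E X_{\hat\theta}|\le C\{d\var(\hat\theta)\}^{1/2}$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem3}.}
In the ball of radius $r$ around $\theta$, take nets of mesh $2^{-i}r$ with at most $e^{Cd(i+1)}$ points. For $y_0\ge1$, apply the tail bound with $y=C'd(i+1)y_0$ to the links between consecutive nets, where $C'$ is large. Summing over $i$ shows that the maximum of $|X_{\theta'}-X_\theta|$ over the ball exceeds $Cy_0r\sqrt d$ with probability at most $Ce^{-d_0y_0}$. Its $L^j$ norm is therefore at most $C_jr\sqrt d$. Summing over $r=2^is$, $i\ge0$, gives (a).

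For (b), we may assume $\var(\hat\theta)>0$. Comparison with an independent copy of $\hat\theta$ gives a point $\theta\in T_0$ with $s^2=\E|\hat\theta-\theta|^2\le2\var(\hat\theta)$. Use $\E X_\theta=0$, part (a), and H\"older's inequality with exponents $4$ and $4/3$. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th3}.}
At $\mu=\mu_0$, the statistic $n(\bar y-\mu_0)^\top S^{-1}(\bar y-\mu_0)$ is a ratio $\chi^2_p/\chi^2_{n-p}$ of independent variables. Lemma~\ref{lem1} gives $nG(\hat\mu_{\mu_0})=p-\kappa_n$ there. Hence
\begin{equation}\label{conv}
d\le n\mathcal R_n(T)\le p-g_n(T)(p-\kappa_n),
\end{equation}
which is the lower bound.

For the upper bound it suffices to treat finite subsets of $T$. We may also assume $Cpd/\nu^2<1$, since $g_n(T)\ge0$. The target selected in \eqref{sel} is a function of the index $(A,x')$, where $x'=Ax+\sqrt Fz$. Up to a constant, this index has log-density
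\[
\ell=\frac m2\log\det S-\frac12\tr(ASA^\top)-\frac m2\log F-\frac{|x'-Ax|^2}{2F}.
\]
Fix the data with $S=I$. By homogeneity of \eqref{sure} we may take $F=1$. Let $u_*$ be the residual of the nearest target, which is almost surely unique. It is a unit vector, and
\[
\nabla\ell=A^\top z+(|z|^2-m)u_*,\qquad
2D\ell=mI-A^\top A-(|z|^2-m)u_*u_*^\top.
\]
Here $(A,z)$ has independent standard normal entries, and $\bar v$ is a fixed vector with $|\bar v|\le1$.

Let $\xi=2a\nabla\ell-4a^2(D\ell)\bar v$. Its inner product with a unit vector is a sum of $m$ independent centered variables with sub-exponential norm at most $Ca(1+a)$. Since $d\le m$, Bernstein's inequality shows that the process $v\mapsto\xi^\top v/\{Ca(1+a)\sqrt m\}$ satisfies the condition of Lemma~\ref{lem3}. The set of the $v_j$ has property (P) by Lemma~\ref{lem2}. Therefore
\begin{equation}\label{score}
|\langle\xi^\top(v-\bar v)\rangle|=|\langle\xi^\top v\rangle|\le Ca(1+a)\sqrt{pdV}=Caq\sqrt{pdV}/\nu.
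\end{equation}

It remains to bound $\langle|v|^2\rangle$. Let $\hat u$ be the residual of the selected target, and put $X_u=|Au+z|^2/m-|u|^2-1$. By the selection rule,
\[
1-|\hat u|^{-2}\le|\hat u|^2-1\le X_{u_*}-X_{\hat u}.
\]
Outside an event of probability at most $2e^{-p/2}$, all eigenvalues of $(A,z)^\top(A,z)/m$ lie in $[1/2,3/2]$, and then $|\hat u|\le3$. Let $\hat u'$ equal $u_*$ on the exceptional event and $\hat u$ otherwise. Inversion is bi-Lipschitz on $1\le|u|\le3$, so $\var(\hat u')\le C(V+e^{-p/2})$. On the residuals with $|u|\le3$, the process $\sqrt m\,X_u/C$ satisfies the condition of Lemma~\ref{lem3}, again by Bernstein's inequality. Thus
\[
1-\langle|v|^2\rangle\le C\{d(V+e^{-p/2})/p\}^{1/2}+2e^{-p/2}.
\]
Combine this with \eqref{sure} and \eqref{score}, using $\nu\le p$ and $d\ge d_0$. After undoing the normalization we get
\[
\hat G\ge\frac{aq}{F}\Big(1+V-\frac{C\sqrt{pdV}}{\nu}-\frac{Cd}{p}\Big)\ge\frac{aq}{F}\Big(1-\frac{Cpd}{\nu^2}\Big).
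\]
Since $F\le F_j$ for every $j$, taking expectations completes the proof. \hfill$\Box$

\bigskip
We prepare the proof of Theorem~\ref{th4}. Let $T_0$ have property (P), let $\pi$ be a prior on it, and fix $\theta\in T_0$. For $\theta'\in T_0$ write $\Delta=\theta'-\theta$ and $w=1+|\Delta|/\sqrt d$. From now on, $\langle\cdot\rangle$ is the average over $\theta'$ with weights proportional to
\begin{equation}\label{gibbs}
\pi(\theta')\exp(Z^\top\Delta-\tfrac12\Delta^\top A\Delta),\qquad Z\sim\N(0,K),
\end{equation}
where $A$ and $K$ are positive definite. Put $h=\langle\Delta\rangle$ and $\Psi=\langle\Delta\Delta^\top\rangle-hh^\top$. For $A=K$, these weights are the posterior given an observation from $\N(\theta,K^{-1})$, and $h$ is the error of the posterior mean. Let $\Phi$ be the expected logarithm of the sum of the terms \eqref{gibbs}. Along a smooth path of pairs $(A,K)$, Gaussian integration by parts gives
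\begin{equation}\label{interp}
2\dot\Phi=\E\tr\{(\dot K-\dot A)\Psi\}-\E h^\top\dot Ah.
\end{equation}

\begin{lemma}\label{lem4}
Let $\eta\in(0,1/2)$ and $j\ge1$.
\begin{enumerate}
\item[(a)] There is a Markov kernel $Q$ on $T_0$, not depending on $j$, with $Q(\theta,\theta)\ge1-\eta$ for all $\theta$ and the following property. If $\pi=\pi_0Q$ for some prior $\pi_0$, if $A=tI$ with $t\in[1/2,1]$, and if $\beta\ge\max(1,\|K\|)$, then $\E\langle w^j\rangle\le C_{j,\eta}\beta^j$ for every $\theta$.
\item[(b)] If $\pi$ is arbitrary, $\theta$ is drawn from $\pi$, and $A=K=I$, then $\E\langle w^j\rangle\le C_j$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem4}.}
Take a maximal $\sqrt d$-separated subset $\{\theta_i\}$ of $T_0$. From a point $\vartheta$, the kernel stays at $\vartheta$ with probability $1-\eta$. Otherwise it moves to $\theta_i$ with probability proportional to $\exp(-\sqrt d\,|\vartheta-\theta_i|)$. By (P), the normalizing sum is at most $e^{Cd}$.

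Let $\theta_*$ be a net point within $\sqrt d$ of $\theta$, and let $B_l$ be the ball of radius $l\sqrt d$ around $\theta$, $l\ge1$. This ball contains at most $(2+l)^{Cd}$ net points. The probability of moving to any one of them is at most $e^{d(l+1)}$ times that of moving to $\theta_*$. If $\vartheta\in B_l$, then also $Q(\vartheta,\theta_*)\ge\eta e^{-Cdl}$. Hence $Q(\vartheta,B_l)\le\eta^{-1}e^{Cdl}Q(\vartheta,\theta_*)$ for all $\vartheta$, and so $\pi(B_l)\le\eta^{-1}e^{Cdl}\pi(\theta_*)$.

By Lemma~\ref{lem3}(a), $|Z^\top\Delta|\le\Xi dw^{3/2}$ for all $\theta'$, with $\E\Xi^{2j}\le C_j\beta^j$. Comparing with the term of $\theta_*$, the normalized weight of $\{l\le w<l+1\}$ is at most
\[
\eta^{-1}\exp[d\{Cl+C\Xi l^{3/2}-(l-1)^2/4\}].
\]
This is at most $e^{-d_0l}$ when $l\ge C_\eta(1+\Xi^2)$. Thus $\langle w^j\rangle\le C_{j,\eta}(1+\Xi^{2j})$, which proves (a).

By (a) with $\eta=1/4$ and $A=K=I$, there is an estimator $\tilde\theta$ with $\E|\tilde\theta-\theta|^j\le C_jd^{j/2}$ for every $\theta\in T_0$. In (b), the true point and a posterior draw have the same joint law with the observation. The triangle inequality through $\tilde\theta$ proves (b). \hfill$\Box$

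\medskip
For a symmetric matrix $B$ define
\[
[B]_\theta=\max\frac{|\Delta_1^\top B\Delta_2|}{d(w_1^3+w_2^3)},
\]
where the maximum is over pairs of points of $T_0$. Then $[B]_\theta\le\|B\|$ and
\begin{equation}\label{dist}
|h^\top Bh|+|\tr(B\Psi)|\le6d\,[B]_\theta\langle w^3\rangle.
\end{equation}

\begin{lemma}\label{lem5}
Let $d=o(n)$. Let $B=B_n$ be random symmetric matrices with $\limsup\E\|B\|^j<\infty$ for all $j$. Suppose that for each $\varepsilon>0$ there is $\kappa>0$ such that $\Pr(|u^\top Bu|>\varepsilon)\le e^{-\kappa n}$ for all unit vectors $u$ and all large $n$. Then $\E[B]_\theta^j\to0$ for every $j\ge1$, uniformly in $T_0$ and $\theta$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem5}.}
Fix $L>1$. Pairs with $\max(w_1,w_2)\ge L$ contribute at most $\|B\|/L$. The points with $w<L$ have a net of mesh $\sqrt d/L$ with at most $e^{C_Ld}$ elements. Replacing points by net points changes the ratio by at most $C\|B\|/L$. By polarization and a union bound, all pairs of net points satisfy $|\Delta_1^\top B\Delta_2|\le L^{-3}|\Delta_1||\Delta_2|\le d/L$ with probability tending to one. Thus $[B]_\theta\to0$ in probability. The moment assumption gives the claim. \hfill$\Box$

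\bigskip
\noindent{\it Proof of Theorem~\ref{th4}.}
Fix $\eta\in(0,1/2)$. We let $n\to\infty$ first and $\eta\to0$ afterwards.

\medskip
\noindent{\it Step 1: the upper bound in (a).}
It suffices to treat a finite $T_0\subset T$, with errors uniform in $T_0$. Put $H=(n-p)^2S^{-1}$ and condition on $S$. Let $Q$ be the kernel of Lemma~\ref{lem4}(a) for the set $H^{1/2}T_0$, regarded as a kernel on $T_0$.

Consider the auxiliary model $\N\{\theta,(tH)^{-1}\}$ with loss $h^\top Hh$. For a prior $\pi$, let $r_\pi(\theta)$ be the risk of the posterior mean, averaged over $t\in[1-\eta,1]$. Among the priors $\pi_0Q$, choose $\pi$ to maximize the Bayes risk $\sum_\theta\pi(\theta)r_\pi(\theta)$. As $T_0$ is finite, these choices can be made measurably in $S$. By \eqref{d}, the maximum is at most $d/(1-\eta)$.

The prior $\pi'=(1-s)\pi+sQ(\theta,\cdot)$ belongs to the same class. Its Bayes risk is at least $1-s$ times that of $\pi$, plus $s(1-\eta)r_{\pi'}(\theta)$. Use the maximality of $\pi$, divide by $s$ and let $s\to0$. This gives
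\begin{equation}\label{lf}
r_\pi(\theta)\le d/(1-\eta)^2\quad\text{for every }\theta\in T_0.
\end{equation}

The estimator draws $t$ uniformly from $[1-\eta,1]$ and $\zeta\sim\N_p(0,H^{-1})$. It returns the posterior mean of the auxiliary model, evaluated at $\bar y+\sqrt{1/t-1}\,\zeta$.

For the analysis, choose coordinates in which $\Sigma=(n-p)I$, and put $\theta=\mu$. The risk is $\E|h|^2/(n-p)$, and $H=(n-p)W^{-1}$ with $W\sim\mathcal W_p(n-1,I)$. Given $S$, the weights of the estimator are \eqref{gibbs} with
\[
A=tH,\qquad K=tH+ut^2B,\qquad B=\frac{n-p}{n}H^2-H,
\]
at $u=1$. The auxiliary model corresponds to $u=0$, and $K$ is positive definite for all $u\in[0,1]$. By \eqref{interp}, conditionally on $S$,
\[
2\partial_t\Phi=2ut\E\tr(B\Psi)-\E h^\top Hh,\qquad 2\partial_u\Phi=t^2\E\tr(B\Psi).
\]
Lemma~\ref{lem4}(a), applied to $H^{1/2}T_0$, gives $\E(\langle w^3\rangle\mid S)\le\Gamma$, where
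\[
\Gamma=C_\eta(1+\|H\|)^3(1+\|H^{-1}\|)^{3/2}.
\]
Integrate the derivatives of $\Phi$ around the rectangle $[1-\eta,1]\times[0,1]$. By \eqref{dist}, the $t$-averages of $\E h^\top Hh$ at $u=0$ and $u=1$ differ by at most $C\eta^{-1}d\,\Gamma[B]_\theta$. Applying \eqref{dist} to $H-I$ as well, and using \eqref{lf}, we obtain for our estimator
\begin{equation}\label{ub}
\E(|h|^2\mid S)\le\frac{d}{(1-\eta)^2}+C\eta^{-1}d\,\Gamma\,([B]_\theta+[H-I]_\theta).
\end{equation}

For a unit vector $e$, the partitioned Wishart formulas give
\[
e^\top W^{-1}e\sim\frac1{\chi^2_{n-p}},\qquad
\frac{e^\top W^{-2}e}{(e^\top W^{-1}e)^2}\sim1+\frac{\chi^2_{p-1}}{\chi^2_{n-p+1}}.
\]
Hence $e^\top(H-I)e$ and $e^\top Be$ concentrate at zero exponentially in $n$. Since $c<1$, every moment of $\|H\|$ and $\|H^{-1}\|$ is eventually bounded; see \cite[Section 10.1]{hmt}. By Lemma~\ref{lem5} and the Cauchy--Schwarz inequality, the last term of \eqref{ub} has expectation $o(d)$. This proves the upper bound.

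\medskip
\noindent{\it Step 2: reduction of the dimension.}
For $c=0$ the lower bound follows from $\mathcal R_n(T)\ge d/n$, so let $c>0$. Both $d(T)$ and $\mathcal R_n(T)$ are invariant under invertible linear maps. We may thus assume that some prior $\pi$ on a finite $T_0\subset T$ has Bayes risk at least $(1-\eta)d$ in standard normal noise.

Put $p_2=\lceil\eta p\rceil$. Let $P$ consist of $p_2$ rows of a Haar orthogonal matrix, multiplied by $\sqrt{p/p_2}$, and set $B=P^\top P-I$. Then $\|B\|\le1/\eta$, and Lemma~\ref{lem5} applies by concentration of the beta distribution. We can therefore fix $P$ such that $\sum_\theta\pi(\theta)[B]_\theta^2=o(1)$.

Draw $\theta$ from $\pi$ and take
\[
A=K=t(I+uB),\qquad t\in[1-\eta,1],\quad u\in[0,1-\eta].
\]
Since $K\succeq\eta(1-\eta)I$, Lemma~\ref{lem4}(b) for $K^{1/2}T_0$ gives $\E\langle w^6\rangle\le C_\eta$. By \eqref{dist}, $\E h^\top Bh=o(d)$ uniformly in $(t,u)$. Equation \eqref{interp}, averaged over $\theta$, becomes
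\[
\partial_u\Phi=o(d),\qquad2\partial_t\Phi=-\E|h|^2+o(d).
\]
At $u=0$ we have $\E|h|^2\ge(1-\eta)d$, because the Bayes risk decreases in $t$. Integration around the rectangle shows that, for $u=1-\eta$ and some $t$,
\[
\E|Ph|^2=\E|h|^2+o(d)\ge(1-\eta)d-o(d).
\]
At this point $K\succeq(1-\eta)^2P^\top P$. An observation of $\vartheta=(1-\eta)P\theta$ in standard normal noise is thus less informative than an observation from $\N(\theta,K^{-1})$. Consequently the Bayes risk for $\vartheta\in\R^{p_2}$ in standard normal noise is at least
\begin{equation}\label{red}
\{(1-\eta)^3-o(1)\}d.
\end{equation}

\medskip
\noindent{\it Step 3: a prior for the covariance matrix.}
Let $p=p_1+p_2$. Consider any linear surjection $P:\R^p\to\R^{p_2}$ and any finitely supported prior for $\mu_2\in PT$. Choose $P'$ such that $\theta\mapsto(sP'\theta,P\theta)$ is invertible for $s>0$, and use this map to define the mean $(\mu_1,\mu_2)$. Independently, let
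\[
\Sigma=\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}\begin{pmatrix}I&0\\ \Theta&I\end{pmatrix}^{\!\top},
\]
where $\Theta$ has independent $\N(0,1/\lambda)$ entries.

For every $s>0$ the Bayes risk is at most $\mathcal R_n(T)$. The same holds for $s=0$. Indeed, for fixed data the prior integral of the loss times the density is a strictly convex quadratic polynomial in $\hat\mu$. Its coefficients, and hence its minimum, converge as $s\to0$, and Fatou's lemma applies.

For $s=0$ the data consist of a standard normal $p_1\times n$ matrix $Y_1$ and of $Y_2=\mu_2\mathbf 1^\top+\Theta Y_1+E$, with an independent standard normal matrix $E$. The loss is $|\hat\mu_1|^2+|\hat\mu_2-\mu_2-\Theta\hat\mu_1|^2$. Define
\[
\xi=(Y_1Y_1^\top+\lambda I)^{-1}Y_1\mathbf 1,\qquad\tau=\mathbf 1^\top(I+Y_1^\top Y_1/\lambda)^{-1}\mathbf 1.
\]
Given $Y_1$, the posterior of $\mu_2$ is that from one observation $\N(\mu_2,I/\tau)$. Let $\sigma^2$ be the trace of its covariance matrix. We have
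\[
\E(\Theta\mid Y_1,Y_2,\mu_2)=(Y_2-\mu_2\mathbf 1^\top)Y_1^\top(Y_1Y_1^\top+\lambda I)^{-1}.
\]
So the corresponding conditional mean of $\mu_2+\Theta\hat\mu_1$ equals $(1-\xi^\top\hat\mu_1)\mu_2$ plus a function of the data. The posterior risk is therefore at least $|\hat\mu_1|^2+\sigma^2(1-\xi^\top\hat\mu_1)^2$. Minimizing over $\hat\mu_1$ gives
\begin{equation}\label{lb}
\mathcal R_n(T)\ge\E\frac{\sigma^2}{1+|\xi|^2\sigma^2}.
\end{equation}

\medskip
\noindent{\it Step 4: the lower bounds.}
For (a), take $\lambda=1$, $\tau_0=(1+\eta)(n-p_1)$ and $\mu_2=\vartheta/\sqrt{\tau_0}$, with $\vartheta$ from Step 2. With probability tending to one, the smallest eigenvalue of $Y_1Y_1^\top$ is at least $n/C_c$. Then $|\xi|^2\le C_c$, and $\tau$ differs by at most $C_c$ from the squared distance of $\mathbf 1$ to the row space of $Y_1$. This squared distance is $\{1+o_P(1)\}(n-p_1)$. Hence $|\xi|^2\le C_c$ and $\tau_0/2\le\tau\le\tau_0$ with probability tending to one. On this event, \eqref{red} and Lemmas~\ref{lem2} and~\ref{lem4}(b) give
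\[
\E(\sigma^2\mid Y_1)\ge\{(1-\eta)^3-o(1)\}\frac d{\tau_0},\qquad\E(\sigma^4\mid Y_1)\le\frac{Cd^2}{\tau_0^2}=o(d/n).
\]
The integrand of \eqref{lb} is nonnegative and at least $\sigma^2-|\xi|^2\sigma^4$. Thus
\[
\mathcal R_n(T)\ge\frac{\{(1-\eta)^3-o(1)\}\,d}{(1+\eta)(n-p+\lceil\eta p\rceil)},
\]
and letting $\eta\to0$ completes (a).

For (b), take $p_2=1$ and choose $P$ to separate two points of $T$. By scaling $P$, the uniform prior on these points has any prescribed variance $\sigma_0^2$. Since $p_1\ge n$, letting $\lambda\to0$ gives $\tau\to0$, $\sigma^2\to\sigma_0^2$ in probability, and
\[
|\xi|^2\to\mathbf 1^\top(Y_1^\top Y_1)^{-1}\mathbf 1\sim n/\chi^2_{p-n}.
\]
Now let $\sigma_0\to\infty$ in \eqref{lb}. We obtain $\mathcal R_n(T)\ge\E\chi^2_{p-n}/n=(p-n)/n$. \hfill$\Box$

\bigskip
\noindent{\it Proof of \eqref{union} and Corollary~\ref{cor}.}
Take a finitely supported prior on a linear image of the union, and let $J$ be the first index of a subspace containing $\theta$. Let $r(t)$ be the Bayes risk given $\sqrt t\,\theta+Z$, and $r_J(t)\le k/t$ the Bayes risk when $J$ is also given. By \cite{gsv}, the mutual information between $J$ and $\sqrt t\,\theta+Z$ has derivative $\{r(t)-r_J(t)\}/2$. This information lies in $[0,\log M]$, and $r$ is decreasing. Integration over $[\eta,1]$ gives $(1-\eta)r(1)\le2\log M+k\log(1/\eta)$, which is \eqref{union}. In particular, $d(T)\le2\log M$ if $|T|\le M$.

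Next, let $T_{k,L}$ consist of the vectors with a single entry $1$ in each of $k$ disjoint blocks of length $L$, and zeros elsewhere. Multiply it by $\alpha=\{(2-\eta)\log L\}^{1/2}$ and use the uniform prior. In one block, with true position $1$, the posterior probability of that position is at most
\[
\exp\{\alpha(\alpha+Z_1-\max_{2\le i\le L}Z_i)\}.
\]
This tends to zero in probability as $L\to\infty$. The Bayes risk of each block is therefore at least $\{1-o(1)\}\alpha^2$. Since $\eta$ is arbitrary,
\begin{equation}\label{block}
d(T_{k,L})\ge\{2-o(1)\}k\log L.
\end{equation}

For (a), use \eqref{block} with $L=\lfloor p/k\rfloor$ and \eqref{union} with $M=\binom pk$. They give $d(T)=\{2+o(1)\}k\log(p/k)=o(n)$, and Theorem~\ref{th4} applies.

The upper bound in (b) is Theorem~\ref{th2}. For the lower bound, let $L\to\infty$ so slowly that $k=\lfloor\log M/\log L\rfloor\to\infty$ and $kL\le p$. Then $T=T_{k,L}$ has at most $M$ points and $d(T)=\{2+o(1)\}\log M$. Theorem~\ref{th4} gives $n\mathcal R_n(T)=\{2+o(1)\}n\log M/(n-p)$. Insert this in \eqref{conv} and use that $\kappa_n$ is bounded. \hfill$\Box$

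\begin{thebibliography}{99}
\bibitem{bartz} D. Bartz, J. H\"ohne, K.-R. M\"uller, Multi-target shrinkage, arXiv:1412.2041, 2014.
\bibitem{bsg} P. Bhagwat, W.E. Strawderman, E.I. George, Proper Bayes minimax multiple shrinkage estimation, arXiv:2607.23717, 2026.
\bibitem{bfm} G. Blanchard, J.-B. Fermanian, H. Marienwald, Estimation of multiple mean vectors in high dimension, arXiv:2403.15038, 2024.
\bibitem{bock} M.E. Bock, Employing vague inequality information in the estimation of normal mean vectors, in: Statistical Decision Theory and Related Topics III, Academic Press, 1982.
\bibitem{bop} T. Bodnar, O. Okhrin, N. Parolya, Optimal shrinkage estimator for high-dimensional mean vector, J. Multivariate Anal. 170 (2019) 63--79.
\bibitem{breiman} L. Breiman, Bagging predictors, Mach. Learn. 24 (1996) 123--140.
\bibitem{catoni} O. Catoni, Statistical Learning Theory and Stochastic Optimization, Springer, 2004.
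\bibitem{cw} D. Ch\'etelat, M.T. Wells, Improved multivariate normal mean estimation with unknown covariance when $p$ is greater than $n$, Ann. Statist. 40 (2012) 3137--3160.
\bibitem{ds} A.S. Dalalyan, J. Salmon, Sharp oracle inequalities for aggregation of affine estimators, Ann. Statist. 40 (2012) 2327--2355.
\bibitem{djhs} D.L. Donoho, I.M. Johnstone, J.C. Hoch, A.S. Stern, Maximum entropy and the nearly black object, J. R. Stat. Soc. Ser. B 54 (1992) 41--81.
\bibitem{george} E.I. George, Minimax multiple shrinkage estimation, Ann. Statist. 14 (1986) 188--205.
\bibitem{giraud} C. Giraud, Mixing least-squares estimators when the variance is unknown, Bernoulli 14 (2008) 1089--1107.
\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005) 1261--1282.
\bibitem{haff} L.R. Haff, An identity for the Wishart distribution with applications, J. Multivariate Anal. 9 (1979) 531--544.
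\bibitem{hmt} N. Halko, P.-G. Martinsson, J.A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011) 217--288.
\bibitem{js} W. James, C. Stein, Estimation with quadratic loss, in: Proc. Fourth Berkeley Symp., Vol. 1, 1961, pp. 361--379.
\bibitem{kt} S. Kuriki, A. Takemura, Shrinkage estimation towards a closed convex set with a smooth boundary, J. Multivariate Anal. 75 (2000) 79--111.
\bibitem{lecam} L. Le Cam, Asymptotic Methods in Statistical Decision Theory, Springer, 1986.
\bibitem{lb} G. Leung, A.R. Barron, Information theory and mixing least-squares regressions, IEEE Trans. Inform. Theory 52 (2006) 3396--3410.
\bibitem{rao} C.R. Rao, Least squares theory using an estimated dispersion matrix and its application to measurement of signals, in: Proc. Fifth Berkeley Symp., Vol. 1, 1967, pp. 355--372.
\bibitem{rmb} I.S. Reed, J.D. Mallett, L.E. Brennan, Rapid convergence rate in adaptive arrays, IEEE Trans. Aerosp. Electron. Syst. 10 (1974) 853--863.
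\bibitem{stein} C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135--1151.
\bibitem{wang} C. Wang, T. Tong, L. Cao, B. Miao, Non-parametric shrinkage mean estimation for quadratic loss functions with unknown covariance matrices, J. Multivariate Anal. 125 (2014) 222--232.
\bibitem{yang} Y. Yang, Mixing strategies for density estimation, Ann. Statist. 28 (2000) 75--87.
\end{thebibliography}
\end{document}
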